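# Stationary Partial Policies for MDP Tree Search: Optimal Pruning without Knowing the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial policy speeds up tree search by keeping only a few actions in each state. Because optimal actions depend on the time that remains, the guarantees of Pinto and Fern (2017) use a separate partial policy at every depth. They left open what a single, stationary partial policy can achieve. We determine the answer up to a constant factor. For every MDP with rewards in $[0,1]$ and every distribution over search problems of depth at most $D$, some stationary partial policy with $k$ actions per state loses at most $2\pi D/k$ in expected value. A single decision can already force a loss of this order, so pruning errors need not accumulate. By comparison, rounding the depth to a grid can lose $\Omega(D)$, and randomizing the horizon gives $O(D/\sqrt k)$. Our second contribution is a reduction to one i.i.d. learning problem, which attains the same rate with a randomized partial policy, up to the learner's error. The third is an extension from depth to arbitrary additive counters, such as scores and resources, with a tight bound that does not depend on the horizon.

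**Keywords:** partial policy, tree search, stationary policy, state abstraction, quadrature, reductions

## 1. Introduction

The cost of lookahead search is governed by the number of actions considered at each node. Pinto and Fern (2017) proposed reducing this number with a learned *partial policy*, which maps each state to a small set of actions. They bounded the regret of the pruned search in terms of $D$ supervised learning problems, one for each level of the tree.

A single pruning rule for all levels would be preferable. It could share data across levels, and it could be used when the search depth is chosen only at run time. Pinto and Fern raise this possibility twice as future work. They also report that pooling training data across depths performed poorly, which they associate with noise in the deeper labels.

There is a more basic difficulty, which remains with perfect labels. A state can have $D$ different optimal actions, one for each remaining depth, so it is not clear that a good stationary partial policy exists. With $k$ actions per state, a rule can resolve the depth only to within about $D/k$ steps. An error of that size can cost order $D/k$ in a single decision, and a trajectory contains $D$ decisions.

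We show that the actions can be chosen so that this cost is paid only once. In every MDP, $k$ actions per state suffice for a total loss of $2\pi D/k$. Equivalently, $O(1/\epsilon)$ actions per state suffice for a loss of $\epsilon$ per step, whatever the horizon and the numbers of states and actions. A matching lower bound shows that this is optimal.

The proof rounds all visits to a state together. The visits define a distribution over depths, and we replace it by a distribution on $k$ depths with the same low Fourier coefficients. After blurring by a suitable noise distribution, the two are identical. The search knows the true depth, so it can choose among the $k$ retained depths by Bayes' rule applied to a blurred copy of the truth. The gap between the retained depth and the blurred depth then has the law of one noise variable at the end of the trajectory, however many roundings occurred on the way.

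We develop three constructions from this idea. The first proves the optimal bound by a fixed-point argument. The second uses linear programming and loses a logarithmic factor. The third is a reduction to supervised learning and never enumerates the states. We then show that the same method lets a partial policy ignore other counters besides depth.

## 2. Problem Setup

We consider a finite MDP $(S,A,P,R)$ with transition probabilities $P(s'\mid s,a)$ and rewards $R(s,a)\in[0,1]$. Values are indexed by the number $h$ of steps that remain:

$$V_0^*=0,\qquad Q_h^*(s,a)=R(s,a)+\sum_{s'}P(s'\mid s,a)V_{h-1}^*(s'),\qquad V_h^*(s)=\max_a Q_h^*(s,a).$$

We fix a maximizing action $\pi_h^*(s)$ for each $s$ and $h\ge1$.

### 2.1 Search with a Stationary Partial Policy

A *stationary partial policy* $\psi$ assigns a nonempty set $\psi(s)\subseteq A$ to each state. It has *width* $k$ if all these sets have size at most $k$. Pruned search expands only the actions in $\psi(s)$, at whatever depth $s$ occurs. Its value $V_h^\psi$ satisfies the recursion above with the maximum restricted to $\psi(s)$. In particular, $V_h^\psi$ is at least the value of any randomized, history-dependent policy that uses only these actions.

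In Section 3.3 we also allow a *randomized* stationary partial policy. This draws a set independently at each tree node, from a distribution that depends only on the node's state.

### 2.2 Learning Problem

We are given a distribution $\mu_0$ over search problems $(s,h)$ with $1\le h\le D$. A fixed, known depth is a special case. The objective is to minimize

$$\mathrm{LOSS}(\mu_0,\psi)=E_{(s,h)\sim\mu_0}\left[V_h^*(s)-V_h^\psi(s)\right],$$

also averaged over the draws when $\psi$ is randomized.

Pinto and Fern state their bounds for the regret $\mathrm{REG}=E[V_h^*(s)-Q_h^*(s,a^\psi)]$, where $a^\psi$ is the root action chosen by pruned search. As in their Lemma 1, $Q_h^*(s,a^\psi)\ge V_h^\psi(s)$. Hence $\mathrm{REG}\le\mathrm{LOSS}$, and our upper bounds apply to both.

### 2.3 Two Natural Approaches

The first approach is to keep the actions $\pi_h^*(s)$ for $h$ in a grid. This can fail even when the grid contains every even depth. Consider states $s_1,s_2$, each with actions *go* and *exit*.

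- At $s_1$, *go* pays $1/2$ and moves to $s_2$, while *exit* pays $1/2$ at every step from then on.
- At $s_2$, *go* pays $1/4$ and moves to $s_1$, while *exit* produces the rewards $5/8,0,1,0,1,\ldots$

Let $h$ be even. At $s_1$, exiting earns $h/2$, whereas going and then exiting earns $h/2+1/8$. At $s_2$ the corresponding totals are $h/2-3/8$ and $h/2-1/4$. The grid therefore keeps only *go* in both states, and pruned search loses about $D/8$.

The second approach is to randomize the horizon, as in Carr (1998). Replace the clock by $k$ phases, each of which ends with probability $k/D$ per step. The resulting problem has an optimal policy that depends only on the state and the phase, so it uses at most $k$ actions per state. The standard deviation of the duration is at most $D/\sqrt k$, which gives a loss of $O(D/\sqrt k)$. Better clocks of this kind offer little help, since for a given mean no continuous-time Markov clock with $k$ states has smaller variance than equal phases in series (Aldous and Shepp, 1987).

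## 3. Learning Stationary Partial Policies

Our three constructions share a template and are summarized in Table 1.

| Construction | Partial policy | Requires | Loss at width $k$ |
|---|---|---|---|
| FPQ | deterministic | a fixed point | $2\pi D/k$ |
| LPQ | deterministic | linear programs | $4\pi D(1+\log_2\lvert S\rvert)/k$ |
| RQI | randomized | a predictor with excess log loss $\epsilon$ | $2\pi D/k+D\sqrt{(D+1)\epsilon/2}$ |

*Table 1: The three constructions. Theorem 10 gives a lower bound of $D/(32k)$.*

We describe the template for a general counter so that Section 4 can reuse it. Let $G=\mathbb Z_N^m$. For $x\in G$ with coordinates in $\{0,\ldots,N-1\}$, put $|x|=\sum_i\min(x_i,N-x_i)$. A *counter system* consists of:

- increments $c(s,a,s')\in G$, added to the counter at each transition;
- an initial distribution $\alpha$ on $S\times G$;
- a reference policy $\pi:S\times G\to A\cup\{\mathrm{stop}\}$ that stops within a bounded number of steps from every pair;
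- a payoff $\rho:S\times G\to\mathbb R$, which is nonpositive wherever $\pi$ does not stop.

The *depth system* has $m=1$, $N=2D$, $c=-1$ and $\alpha=\mu_0$. For $1\le y\le D$ it sets $\pi(s,y)=\pi_y^*(s)$ and $\rho(s,y)=R(s,\pi_y^*(s))-1$. For every other $y$ it stops, with $\rho(s,y)=-|y|$.

A *flow* is a function $q:S\times G\to[0,\infty)$, and its value is $J(q)=\langle q,\rho\rangle$. The arrivals that it generates are

$$(Fq)(s',y')=\alpha(s',y')+\sum_{\substack{s,y\\ a=\pi(s,y)\ne\mathrm{stop}}}q(s,y)\,P(s'\mid s,a)\,\mathbf 1\{y'=y+c(s,a,s')\}.$$

The expected visit counts $q^*$ of the reference policy satisfy $q^*=Fq^*$. In the depth system,

$$J(q^*)=E[V_h^*(s)-h]. \tag{1}$$

Let $K$ be a probability distribution on $G$. Its *rank* is the rank of the matrix $(K(w-y))_{w,y\in G}$. The *blur* of a flow is $(Kq)(s,w)=\sum_yq(s,y)K(w-y)$. We call $q$ *balanced* if

$$Kq=KFq.$$

Thus a balanced flow may change counter values at a state, provided that the change is invisible after blurring.

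The template is to find a balanced flow with small support at every state and return

$$\psi_q(s)=\{\pi(s,y):q(s,y)>0\}\setminus\{\mathrm{stop}\},$$

adding an arbitrary action if this set is empty.

We analyze it with three lemmas. The first supplies a concentrated distribution of low rank, the classical Fejér–Korovkin kernel (Korovkin, 1960).

**Lemma 1** *For $N\ge2$ and $n\ge0$, there is a distribution $K$ on $\mathbb Z_N$ of rank at most $2n+1$ such that $X\sim K$ satisfies $E|X|\le \pi N/(4(n+2))$.*

**Proof** If $N\le n+1$, take the point mass at zero. Otherwise put $\theta=\pi/(n+2)$ and $b_j=\sin((j+1)\theta)$, and let

$$K(x)\propto\Big|\sum_{j=0}^n b_je^{2\pi ijx/N}\Big|^2.$$

Only the frequencies $-n,\ldots,n$ occur, which bounds the rank. We have $b_{-1}=b_{n+1}=0$ and $b_{j-1}+b_{j+1}=2b_j\cos\theta$. Since $N\ge n+2$, orthogonality of characters gives

$$E\cos(2\pi X/N)=\frac{\sum_{j=0}^n b_jb_{j+1}}{\sum_{j=0}^n b_j^2}=\cos\theta .$$

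Hence $E\sin^2(\pi|X|/N)=\sin^2(\theta/2)\le\theta^2/4$. Using $\sin(\pi|x|/N)\ge2|x|/N$, we obtain $E|X|^2\le(N\theta/4)^2$, and the claim follows. ■

The second lemma turns a balanced flow into a policy, which we call its *blurred run*. Draw $(s_0,z_0)\sim\alpha$ and, independently, one offset $X\sim K$. Let $z_t$ be the true counter at time $t$, and put $w_t=z_t+X$. At time $t$, draw a *reading* $y_t$ according to

$$\Pr(y_t=y)=\frac{q(s_t,y)K(w_t-y)}{(Kq)(s_t,w_t)} \tag{2}$$

and execute $\pi(s_t,y_t)$. If the denominator is zero, draw arbitrarily. The proof shows that this has probability zero. Let $\tau$ be the time at which the run stops.

**Lemma 2** *If $q$ is balanced, then almost surely its blurred run stops and uses only actions in $\psi_q$. Moreover,*

$$E\sum_{t=0}^{\tau}\rho(s_t,y_t)\ge J(q)\qquad\text{and}\qquad E|y_\tau-z_\tau|\le2E|X|.$$

**Proof** The triples $(s_t,y_t,w_t)$ form a Markov chain. Let $\beta$ be its initial law and $M$ its transition matrix, with zero rows at stopping triples. Define

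$$f(s,y,w)=q(s,y)K(w-y).$$

We claim that $f=\beta+fM$. Before the new reading is drawn, the mass that arrives at $(s',w')$ from the start and from $f$ is

$$(K\alpha)(s',w')+\sum_{\substack{s,y\\ a=\pi(s,y)\ne\mathrm{stop}}}q(s,y)P(s'\mid s,a)K\big(w'-c(s,a,s')-y\big).$$

This is $(KFq)(s',w')$, which equals $(Kq)(s',w')$ by balance. Rule (2) divides it into the amounts $f(s',y',w')$, proving the claim.

Iterating the identity shows that $f\ge\hat f:=\sum_{t\ge0}\beta M^t$, the vector of expected visit counts. So the run visits only triples with $f>0$, and its expected length is finite. In particular, $\hat f$ has mass one on the stopping triples. Summing the identity $f=\beta+fM$ shows that $f$ also has mass one there. Therefore $f=\hat f$ on the stopping triples.

Elsewhere $\hat f\le f$ and $\rho\le0$, which gives the first inequality. For the second, the final triple has law $q(s,y)K(w-y)$ on the stopping triples, so $X'=w_\tau-y_\tau$ has law $K$. Since $y_\tau-z_\tau=X-X'$, the triangle inequality completes the proof. ■

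The length of the run does not appear in the second inequality. This is why rounding errors do not accumulate. The third lemma draws the consequence for search.

**Lemma 3** *In the depth system, the blurred run of a balanced flow $q$, with actions $a_t$, satisfies*

$$E\sum_{t<\min(\tau,h)}R(s_t,a_t)\ \ge\ E[V_h^*(s_0)]-\big(J(q^*)-J(q)\big)-2E|X|.$$

*Consequently, $\mathrm{LOSS}(\mu_0,\psi_q)\le J(q^*)-J(q)+2E|X|$.*

**Proof** The true final counter is $z_\tau=h-\tau \bmod 2D$. If $\tau<h$, then $|z_\tau|=h-\tau$. In every case, therefore,

$$\min(\tau,h)\ge h-|z_\tau|\ge h-|y_\tau|-|y_\tau-z_\tau|.$$

Because $R-1\le0$,

$$\sum_{t<\min(\tau,h)}R(s_t,a_t)\ \ge\ \sum_{t<\tau}\big(R(s_t,a_t)-1\big)+\min(\tau,h)\ \ge\ \sum_{t=0}^\tau\rho(s_t,y_t)+h-|y_\tau-z_\tau|.$$

Take expectations and apply Lemma 2 and (1). For the last claim, truncate the run after $h$ steps, or extend it with any actions of $\psi_q$ if it stops early. This is a policy in the pruned tree, and the added rewards are nonnegative. ■

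### 3.1 FPQ: Fixed-Point Quadrature

We now need a sparse balanced flow with the same value as $q^*$. At one state, Carathéodory's theorem replaces the arriving mass by a few atoms with the same blur. Such a replacement is called a quadrature. However, it changes the arrivals at other states, and through cycles it changes the arrivals at the state itself. All the quadratures must therefore be chosen together. We use a continuous form of Carathéodory's theorem, familiar from parametric linear programming (Walkup and Wets, 1969).

**Lemma 4** *Let $L$ be a linear map on $\mathbb R^G$ of rank $r$, such that every vector in its kernel has coordinate sum zero. There is a continuous map $\sigma:\mathbb R_{\ge0}^G\to\mathbb R_{\ge0}^G$ such that $L\sigma(p)=Lp$ and $\sigma(p)$ has at most $r$ nonzero coordinates.*

**Proof** The set $\{v\ge0:Lv=Lp\}$ is nonempty and compact. Let $\sigma(p)$ be its lexicographically least element. A feasible $v$ is least if and only if the following holds:

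> ($\ast$) No lexicographically negative vector in $\ker L$ is nonnegative outside the support of $v$.

If the support had more than $r$ elements, it would carry a nonzero kernel vector. That vector or its negative would violate ($\ast$).

For continuity, observe that ($\ast$) depends only on the support and remains true when the support shrinks. Let $p_j\to p$. The vectors $\sigma(p_j)$ are bounded, and any subsequential limit $v$ is feasible for $p$. Its support is contained in that of $\sigma(p_j)$ far enough along the subsequence. Thus $v$ satisfies ($\ast$) and equals $\sigma(p)$. ■

**Lemma 5** *For every counter system and every $K$ of rank $r$, there is a balanced flow $q$ with $J(q)=J(q^*)$ such that each $q(s,\cdot)$ has at most $r+2$ nonzero entries.*

**Proof** Let $W(s,y)$ be the expected total payoff of the reference policy started at $(s,y)$. Let $T(s,y)\ge1$ be its expected number of visits to pairs, including the final one, and put $\bar T=\max T$. The one-step equations for $W$ and $T$ imply, for every flow $q$,

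$$\langle Fq,W\rangle=\langle\alpha,W\rangle+\langle q,W\rangle-J(q), \tag{3}$$

$$\langle Fq,T\rangle=\langle\alpha,T\rangle+\langle q,T\rangle-\|q\|_1. \tag{4}$$

At each state $s$, apply Lemma 4 to the map

$$p\mapsto\big(Kp,\ \langle p,W(s,\cdot)\rangle,\ \langle p,T(s,\cdot)\rangle\big).$$

It has rank at most $r+2$, and it meets the kernel condition because blurring preserves mass. Let $\sigma$ denote the resulting map on flows, applied state by state.

The set $\Omega=\{q\ge0:\langle q,T\rangle\le\bar T^2\}$ is compact and convex. Since $\|q\|_1\ge\langle q,T\rangle/\bar T$, equation (4) gives, for $q\in\Omega$,

$$\langle\sigma(Fq),T\rangle=\langle Fq,T\rangle\le\bar T+(1-1/\bar T)\bar T^2=\bar T^2.$$

So $q\mapsto\sigma(Fq)$ maps $\Omega$ continuously into itself, and by Brouwer's theorem it has a fixed point $q$. This flow has the required supports, and it is balanced because $\sigma$ preserves the blur. Finally, $\langle q,W\rangle=\langle Fq,W\rangle$, so (3) yields $J(q)=\langle\alpha,W\rangle=J(q^*)$. ■

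We can now prove the main result.

**Theorem 6** *For every MDP, every $\mu_0$ and every $k\ge1$, there is a deterministic stationary partial policy $\psi$ of width $k$ with*

$$\mathrm{LOSS}(\mu_0,\psi)\le\frac{2\pi D}{k}.$$

**Proof** The loss is always at most $D$, so assume $k\ge3$. Take $K$ from Lemma 1 with $N=2D$ and $n=\lfloor(k-3)/2\rfloor$, and take $q$ from Lemma 5. The width of $\psi_q$ is at most $2n+3\le k$. By Lemma 3, its loss is at most $2E|X|\le\pi D/(n+2)\le2\pi D/k$. ■

The partial policy in Theorem 6 depends on $\mu_0$. That dependence can be removed.

**Corollary 7** *There is a distribution over deterministic stationary partial policies of width $k$ whose expected loss is at most $2\pi D/k$ at every $(s,h)$ with $1\le h\le D$. There is also a single one, of width $k(1+\lfloor\log_2(|S|D)\rfloor)$, whose loss is at most $4\pi D/k$ at every such pair.*

**Proof** There are finitely many partial policies and finitely many pairs, so the first claim follows from Theorem 6 and the minimax theorem. For the second, take the union of $1+\lfloor\log_2(|S|D)\rfloor$ independent draws. Enlarging the action sets cannot decrease a value. By Markov's inequality, each draw has loss above $4\pi D/k$ at a given pair with probability at most $1/2$. A union bound over the $|S|D$ pairs leaves a positive probability of success. ■

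### 3.2 LPQ: Linear Programming Quadrature

FPQ does not provide an efficient way to find its fixed point. A basic solution of a linear program is also sparse, but only on average over the states. LPQ therefore fixes the action sets of the sparse states and repeats on the others.

**Theorem 8** *For $k\ge2$, a deterministic stationary partial policy of width $k$ with loss at most $4\pi D(1+\log_2|S|)/k$ can be found in at most $1+\log_2|S|$ rounds. Each round consists of finite-horizon dynamic programming and one linear program with at most $2D|S|$ variables.*

**Proof** Take $K$ from Lemma 1 with $n=\lfloor(k-2)/4\rfloor$. Its rank $r$ satisfies $2r\le k$, and $2E|X|\le4\pi D/k$.

Maintain a restricted MDP and a set $U$ of unfinished states, initially the original MDP and $U=S$. In each round, form the depth system of the restricted MDP. Maximize $J(q)$ over $q\ge0$, subject to $Kq=KFq$ at states in $U$ and $q=Fq$ at all other states. The program is feasible because of $q^*$, and it is bounded because $\rho\le0$.

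The reference policy stops within $D$ steps. Hence the equations outside $U$ express the variables outside $U$ as affine functions, with nonnegative coefficients, of the variables in $U$. After substitution we have a standard-form program with at most $r|U|$ independent equations. A basic optimal solution has at most $r|U|$ positive entries in $U$. More than half of the states in $U$ therefore have at most $2r$ positive entries.

Restrict each such state to $\psi_q(s)$ and remove it from $U$. The flow $q$ is balanced, $J(q)\ge J(q^*)$, and all actions of $\psi_q$ remain available. By Lemma 3, the round lowers the expected optimal value by at most $4\pi D/k$. After at most $1+\log_2|S|$ rounds, $U$ is empty. ■

### 3.3 RQI: Random Quadrature Imitation

LPQ enumerates the states, which is impossible in most applications of tree search. If a fresh action set may be drawn at each node, the states no longer need to be coordinated. It is enough for each quadrature to be correct in expectation.

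RQI uses one data set, pooled over all depths. To generate an example, draw $(s_0,h)\sim\mu_0$ and a uniform $t\in\{0,\ldots,D\}$, and start again if $t>h$. Follow the optimal policy for $t$ steps. Output the resulting state $s$ with the label $\ell=(y,a)$, where $y=h-t$ and $a=\pi(s,y)$. The pair $(s,y)$ has law $q^*/\|q^*\|_1$, and $\|q^*\|_1\le D+1$. The remaining depth is part of the label, and the predictor's only input is the state.

Let $p(\ell\mid s)$ be the true conditional law. Any learner may be used to produce an estimate $\hat p$. Its excess log loss is

$$\epsilon=E\left[\ln\frac{p(\ell\mid s)}{\hat p(\ell\mid s)}\right].$$

Take $K$ from Lemma 1 with $n=\lfloor(k-1)/2\rfloor$. For a vector $v$ indexed by labels, write $(Kv)(w)=\sum_{y,a}v(y,a)K(w-y)$. At a node with state $s$, RQI proceeds as follows.

1. Set $v=\hat p(\cdot\mid s)$.
2. While $v$ has more than $k$ positive entries, choose $e\ne0$ supported on them with $Ke=0$. Move $v$ to one of the two endpoints of the segment $\{v+\lambda e\ge0\}$, with probabilities that preserve its mean.
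3. Keep the actions that occur in the support of $v$, or an arbitrary action if there are none.

The vector $e$ exists because $K$ has rank at most $k$. Its entries sum to zero, so the segment is bounded. Each iteration removes a positive entry. The final vector therefore has at most $k$ positive entries, mean $\hat p(\cdot\mid s)$, and the same blur as $\hat p(\cdot\mid s)$.

**Theorem 9** *The randomized stationary partial policy of RQI has width $k$ and satisfies*

$$\mathrm{LOSS}(\mu_0,\psi)\le\frac{2\pi D}{k}+D\sqrt{\frac{(D+1)\epsilon}{2}}.$$

**Proof** Consider the following policy in the pruned tree. It maintains $w_t$ as a blurred run does. At a node with vector $v$, it selects the label $(y,a)$ with probability $v(y,a)K(w_t-y)/(Kv)(w_t)$ and executes $a$. It stops if the denominator vanishes.

The denominator does not depend on the draw of $v$. Averaging over that draw, which is fresh at each node, the label has probability proportional to $\hat p(y,a\mid s)K(w_t-y)$. With $p$ in place of $\hat p$, this is exactly the blurred run of $q^*$.

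For a fixed $s$, the two joint laws $p(y,a\mid s)K(w-y)$ and $\hat p(y,a\mid s)K(w-y)$ have relative entropy $\mathrm{KL}(p(\cdot\mid s)\,\|\,\hat p(\cdot\mid s))$. By the chain rule, this bounds the relative entropy between their label distributions given $w$, averaged over $w$ under the first law. By the proof of Lemma 2, the blurred run of $q^*$ visits $(s,w)$ at most $(Kq^*)(s,w)$ times in expectation. A second application of the chain rule bounds the relative entropy between the two runs, over their first $h$ decisions, by $\|q^*\|_1\epsilon\le(D+1)\epsilon$.

By Pinsker's inequality, their expected rewards before time $\min(\tau,h)$ differ by at most $D\sqrt{(D+1)\epsilon/2}$. Lemma 3 with $q=q^*$ completes the proof, since $2E|X|\le\pi D/(n+2)\le2\pi D/k$. ■

Thus data can safely be pooled across depths, provided that the action set is selected by quadrature over the predicted depths.

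### 3.4 A Matching Lower Bound

**Theorem 10** *Let $D\ge4k$. There are an MDP and a distribution $\mu_0$ for which every stationary partial policy of width $k$, deterministic or randomized, has $\mathrm{LOSS}\ge\mathrm{REG}\ge D/(32k)$. The bound on $\mathrm{LOSS}$ can also be obtained with a single root and the fixed depth $D$.*

**Proof** Put $b=\lfloor D/(4k)\rfloor$ and $h_j=(2j-1)b$ for $1\le j\le2k$. A hub state has $2k$ actions. Action $j$ begins a deterministic chain with no further choices. The $t$-th reward, counting that of action $j$ as the first, is $1$ for $h_j-b<t\le h_j$, is $0$ for $h_j<t\le h_j+b$, and is $1/2$ otherwise. Over $h_i$ steps, action $j$ earns

$$h_i/2+(b/2)\mathbf 1\{i=j\}.$$

Let $\mu_0$ start at the hub with depth $h_i$, for a uniform $i$. The retained set is independent of $i$, so it omits action $i$ with probability at least $1/2$. The regret is then at least $b/4\ge D/(32k)$.

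For the last claim, add a root that chooses $i$ at random and reaches the hub after $D-h_i\ge1$ steps of zero reward. ■

Only one decision matters in this example. Theorem 6 says that no MDP, however many decisions it contains, is worse by more than a constant factor.

## 4. Pruning without Other Counters

Depth is one of several quantities that a pruning rule might ignore. The best action can also depend on the score so far, the resources used, or a cyclic quantity such as a heading. We now let the partial policy see the depth, but hide $m$ such counters from it.

Let the states be divided into layers $S_0,\ldots,S_D$, with transitions from each layer to the next. A counter $z\in\mathbb Z_N^m$ changes by arbitrary increments $c(s,a,s')$. It does not affect $P$ or $R$, but the episode ends with an additional payoff $u(s_D,z_D)$, where

$$|u(s,z)-u(s,z')|\le|z-z'|.$$

The initial pair $(s_0,z_0)$ has any given distribution. The search sees $(s,z)$, while $\psi$ sees only $s$. The loss is again the expected difference between the unpruned and pruned values.

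Ordinary counters in $\{0,\ldots,B\}$ are included: take $N=2B$ and extend $u$ by reflection. In particular, the model covers the maximization of a Lipschitz utility of the total score.

**Theorem 11** *For every such problem and every $k\ge3$, there is a deterministic partial policy of width $k$ that ignores the counters and has loss at most*

$$\pi mN\,k^{-1/m}.$$

*Conversely, if $Nk^{-1/m}\ge11$, there is a problem with $D=1$ in which every such partial policy has loss at least $mNk^{-1/m}/44$.*

**Proof** Use an optimal policy, stopping on $S_D$, as the reference policy. Put $\rho=R-1$ before the last layer and $\rho=u$ on it. Let $n$ be the largest integer with $(2n+1)^m+2\le k$. Then $(2n+3)^m\ge k-1$, so $2n+4\ge k^{1/m}$. Let $K$ be the product of $m$ copies of the kernel in Lemma 1. Its rank is at most $(2n+1)^m$.

Lemma 5 gives a balanced flow $q$ for which $\psi_q$ has width $k$ and $D+J(q)$ is the optimal expected value. Its blurred run stops at time $D$. By Lemma 2 and the Lipschitz condition, the run's true expected payoff is at least

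$$D+J(q)-E|y_D-z_D|\ \ge\ D+J(q)-\frac{\pi mN}{2(n+2)}.$$

This proves the upper bound.

For the lower bound, let $z_0$ be uniform and let all increments be zero. Provide one action for each $a\in\mathbb Z_N^m$, with final payoff $-|z_0-a|$. Comparing volumes shows that a ball of radius $t$ contains at most $(2t+m)^m/m!\le(e(2t+m)/m)^m$ points. Put $\lambda=Nk^{-1/m}$ and $t=m\lambda/(4e)-m/2$, so that $t\ge m\lambda/(8e)$. Any $k$ such balls cover at most $k(\lambda/2)^m\le N^m/2$ points. The loss is therefore at least $t/2\ge m\lambda/44$. ■

The two bounds match up to an absolute constant, and neither involves $D$. By comparison, the usual analysis of rounding the counters to a grid at each step multiplies the bound by $D$, or by $\sqrt D$ if the rounding is unbiased. Because the states are layered, no fixed-point search is needed here: the equation $q=\sigma(Fq)$ can be solved in one forward pass.

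## 5. Related Work

The model and the question come from Pinto and Fern (2017), who suggested adapting DAgger (Ross et al., 2011) to the stationary case. Guarantees of that type are relative to the error of the best stationary hypothesis. They do not say how small that error can be at a given width. We know of no earlier bound stated for this quantity. The best that we can derive from established methods is the $O(D/\sqrt k)$ bound of Section 2.3.

Several results limit the complexity of good policies in other ways. In constrained MDPs, a few constraints require only a few additional actions (Feinberg and Shwartz, 1996), and LPQ uses the counting of basic variables that is standard in that area. Those constraints hold in expectation, whereas a deadline applies to each trajectory. Chatterjee and Ibsen-Jensen (2012) bound the memory of finite-horizon strategies, and Zhang et al. (2022) compare stationary and non-stationary policies for exploration. Their bounds depend on the number of states. Yang et al. (2026) examine restricted action sets experimentally, in a study of state compression.

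Ignoring a counter is a form of state abstraction. Standard guarantees multiply a local abstraction error by a function of the horizon (Abel et al., 2016), and the same factor appears when accumulated rewards are discretized in risk-sensitive learning (Bastani et al., 2022). Theorem 11 avoids this factor because only the pruning rule is abstract. The search retains the true counter and uses it to choose among the remaining actions.

Our tools have classical sources. Drawing an action from its conditional law in order to preserve visit counts goes back to Derman and Strauch (1966). Lemma 2 is an intertwining argument in the spirit of Rogers and Pitman (1981). Repeated moment-preserving reduction of a measure is the recombination method of Litterer and Lyons (2012), and step 2 of RQI is a form of balanced sampling (Deville and Tillé, 2004). Sine weights like those in Lemma 1 also arise in optimal quantum clocks, which exhibit a similar quadratic gain in precision (Bužek et al., 1999). What is new here is their combination in a controlled process: a flow that is conserved only after blurring can be executed as a policy, and it can be made sparse at all states at once without changing its value.

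## 6. Summary and Future Work

We have shown that the worst-case price of stationary pruning at width $k\le D/4$ is $\Theta(D/k)$. A randomized partial policy attains this rate, up to learning error, through a single supervised problem. For other additive counters, the price over an arbitrarily long horizon is within a constant factor of the worst-case price of one decision.

Several questions remain. We do not know whether the logarithmic factors in Corollary 7 and Theorem 8 can be removed. The flow argument also relies on a fixed stochastic environment, so it does not cover an opponent who responds to the pruning. Finally, our results are theoretical. RQI needs only a classifier and a small linear-algebra step at each node, and it would be useful to test whether that overhead is repaid in time-bounded search.
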